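\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\R^d}
\newcommand{\ghat}{\hat{g}}
\newcommand{\fhat}{\hat{f}}
\newcommand{\FId}{\mathcal{F}_{\mathrm{Id}}}
\newcommand{\FIdhat}{\hat{\mathcal{F}}_{\mathrm{Id}}}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lip}{Lip}
\newcommand{\inlinesubsection}[1]{\medskip\noindent\textbf{#1.}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Universal Convex Classification via\\Nearest-Point Neurons}
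\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Classifiers with a convex logit admit closed-form robustness certificates for one of their two classes. Pfrommer, Anderson, Piet, and Sojoudi proved that input-convex $\relu$ networks approximate every such classifier in measure. Their argument builds a monotone sequence of deep networks from the universal approximation theorem for convex regression. We give a short, direct proof that never approximates the logit. Each rational point contributes one neuron, defined by its nearest point in the convex decision region, and the network is the sum of the first $n$ neurons. Two elementary inequalities show that the sets of misclassified inputs decrease to the empty set. The proof also gives a stronger statement: one hidden layer suffices, and a single sequence of networks works for every finite Borel measure. We show that no argument based on uniform approximation of the logit can attain this depth. The companion theorems on finite and random datasets follow in a few lines each.
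\end{abstract}

\section{Introduction}
\label{sec: introduction}

In applications such as spam and malware detection, an adversary gains from only one of the two kinds of misclassification. \citet{pfrommer2023} observed that convexity is well suited to this situation. A convex logit lies above its tangent planes, so one gradient evaluation certifies a ball around any input where the logit is positive. They implement such logits as input-convex neural networks \citep{amos2017}, and justify the choice by a universal approximation theorem for classification.

Their proof treats classification as a consequence of regression: it first approximates the logit uniformly and then compares signs. A classifier, however, only records where its logit is positive. This matters for the architecture. Computing a maximum of many affine functions can force an input-convex network to be deep \citep{bakaev2025}, whereas the maximum is positive exactly where the sum of the positive parts is, and that sum is a single hidden layer. We use this observation to write down the approximating networks directly.

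\subsection{Problem Statement and Contributions}
\label{sec: contributions}

Let $\FId$ be the class of binary classifiers on $\Rd$ with a convex logit, and let $\FIdhat$ be the subclass whose logit is an input-convex $\relu$ network; both are defined in Section~\ref{sec: method}. Our goal is a simpler proof of the main representation theorem of \citep{pfrommer2023}, in which $m$ denotes Lebesgue measure.

\begin{theorem}[{\citep[Theorem 3.6]{pfrommer2023}}]
\label{thm: original}
Let $f\in\FId$, let $X\subseteq\Rd$ be compact and convex, and let $\epsilon>0$. Then some $\fhat\in\FIdhat$ satisfies $m(\{x\in X : \fhat(x)\ne f(x)\})<\epsilon$.
\end{theorem}

The original proof uses the Lipschitz continuity of convex functions on compact sets to invoke the regression theorem of \citet{chen2019}. That theorem in turn approximates a convex function by a maximum of affine functions and realizes the maximum layer by layer. Three lemmas then pass to the required network class, turn approximation into strict underapproximation, and interlace the underapproximations into an increasing sequence. Continuity of measure concludes the argument. We keep this last step and replace everything before it.

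The other principal results of \citep{pfrommer2023} are two theorems on fitting datasets, which we also reprove, and the robustness certificate \citep[Theorem 3.1]{pfrommer2023}. The certificate amounts to the one-line estimate $g(\varphi(x+\delta))\ge g(\varphi(x))-\|v\|_{p,*}\lip_p(\varphi)\|\delta\|_p$, where $\varphi$ is a Lipschitz feature map and $v$ is a subgradient of the logit $g$ at $\varphi(x)$. We claim no simplification of it.

\inlinesubsection{Contributions}
\begin{enumerate}
\item We prove Theorem~\ref{thm: original} from an explicit formula and two inequalities. The proof uses no approximation theorem, separation theorem, subgradient, or induction over layers.
\item The same proof gives networks with one hidden layer and no passthrough weights, and it applies to all finite Borel measures. We show that such networks cannot approximate general convex logits.
\item We give short proofs of the two dataset theorems, and lower the dimension that guarantees almost sure separability of classes of sizes $M$ and $N$ from $M+N$ to $N$.
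\end{enumerate}

Complete proofs are collected in Appendix~\ref{app: proofs}. The whole proof of Theorem~\ref{thm: original} is Appendix~\ref{app: main}.

\subsection{Related Works}
\label{sec: related_works}

\inlinesubsection{Input-convex neural networks} The regression theory for the architecture of \citet{amos2017} proceeds through maxima of affine functions, from \citet{chen2019} to the recent quantitative bounds of \citet{park2026}. In these constructions the depth grows with the number of affine pieces. \citet{bakaev2025} prove that computing the maximum of $n$ coordinates exactly requires $n-1$ hidden layers. Convex networks have also been used to represent convex hulls \citep{balestriero2022} and to approximate convex bodies in the Hausdorff distance \citep{martinet2026}. We know of no published proof of Theorem~\ref{thm: original} other than the original one.

\inlinesubsection{Shallow networks and polytopes} Assigning one rectifier to each bounding half-space of a convex region is a known idea, and it is the closest precedent for our construction. \citet{an2015} use a rectifier layer to make convexly separable pattern sets linearly separable, so the idea behind Theorem~\ref{thm: finite} should be credited to them. \citet[Proposition 3.1]{lee2024} separate a polytope from the complement of a neighborhood of it with one neuron per face, by decomposing its volume into pyramids. \citet{ergen2020} compute neurons from the distance of a sample to the convex hull of the other samples.

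\inlinesubsection{Convex geometry} Our geometric ingredients are classical. The half-space determined by a nearest point comes from the textbook proof of the separation theorem, and it is well known that a closed convex subset of $\Rd$ is a countable intersection of half-spaces. \citet{dudley1974} approximates convex bodies by applying the nearest-point construction to a net on a surrounding sphere. Our contribution is to combine these half-spaces with the rectifier sum, which removes the need for any approximation estimate. We prove the geometric facts that this requires.

\subsection{Notations}
\label{sec: notations}

From here on, $\|\cdot\|$ is the Euclidean norm, and $\dist(x,K)=\inf_{y\in K}\|x-y\|$. We write $\conv(X)$ for the convex hull of $X$ and $\mathbb{Q}^d$ for the set of rational points of $\Rd$. The function $\relu(t)=t^+=\max\{0,t\}$ acts on vectors coordinatewise, and inequalities between matrices are entrywise. The threshold $T\colon\R\to\{1,2\}$ equals $1$ on $(0,\infty)$ and $2$ on $(-\infty,0]$.

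\section{Nearest-Point Networks}
\label{sec: method}

We first recall the two classes of \citep{pfrommer2023}.

\begin{definition}
\label{def: classes}
The class $\FId$ of \emph{input-convex classifiers} consists of the maps $f=T\circ g$ with $g\colon\Rd\to\R$ convex. The class $\FIdhat$ of \emph{input-convex $\relu$ networks} consists of the maps $\fhat=T\circ\ghat$ such that, for some $L\ge2$ and with $x^{(0)}=x$,
\begin{align*}
x^{(l)} &= \relu\big(A^{(l)}x^{(l-1)}+b^{(l)}+C^{(l)}x\big), \qquad 1\le l\le L-1,\\
\ghat(x) &= A^{(L)}x^{(L-1)}+b^{(L)}+C^{(L)}x,
\end{align*}
where $A^{(l)}\ge0$ for $l\ge2$. We call the network \emph{shallow} if $L=2$ and the passthrough weights $C^{(1)},C^{(2)}$ vanish.
\end{definition}

The logits of shallow networks are the nonnegative combinations of rectified affine functions, plus a constant. We only need constants and the following special case.

\begin{definition}
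\label{def: neuron}
Let $K\subseteq\Rd$ be nonempty, closed, and convex. For $z\in\Rd$, let $p_z$ be a point of $K$ nearest to $z$. The \emph{nearest-point neuron} at $z$ is
\begin{equation*}
h_z(x)=\relu\big((z-p_z)^\top(x-p_z)\big).
\end{equation*}
A \emph{nearest-point network} is a classifier with logit $\sum_{z\in Z}h_z$ for a finite set $Z\subseteq\Rd$.
\end{definition}

The point $p_z$ exists because $K$ is nonempty and closed. Every nearest-point network is a shallow member of $\FIdhat$: the rows of $A^{(1)}$ are $(z-p_z)^\top$, the entries of $b^{(1)}$ are $-(z-p_z)^\top p_z$, the entries of $A^{(2)}$ are all $1$, and the other parameters are zero.

\section{Analysis of Nearest-Point Networks}
\label{sec: theory}

Section~\ref{sec: uat} states our version of the universal approximation theorem (Theorem~\ref{thm: uat}) and compares its proof with the regression approach. Section~\ref{sec: data} turns to finite datasets (Theorem~\ref{thm: finite}) and random datasets (Theorem~\ref{thm: random}).

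\subsection{Universal Approximation}
\label{sec: uat}

\begin{theorem}
\label{thm: uat}
For every $f\in\FId$, there are shallow networks $\fhat_1,\fhat_2,\ldots\in\FIdhat$ such that
\begin{equation*}
\lim_{n\to\infty}\mu\big(\{x\in\Rd : \fhat_n(x)\ne f(x)\}\big)=0
\end{equation*}
for every finite Borel measure $\mu$ on $\Rd$. In particular, Theorem~\ref{thm: original} holds.
\end{theorem}

The construction takes $K=f^{-1}(\{2\})$, lists the rational points as $z_1,z_2,\ldots$, and uses the logit
\begin{equation}
\ghat_n=h_{z_1}+\cdots+h_{z_n}.
\label{eq: network}
\end{equation}
The neuron $h_z$ vanishes on $K$, and it is positive at every input that is closer to $z$ than to $K$. Hence inputs in $K$ are never misclassified, and an input outside $K$ is classified correctly as soon as a nearby rational point has been listed. The errors shrink monotonically because each new term is nonnegative, so no interlacing argument is needed.

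\begin{remark}
Allowing general measures also covers the feature-convex classifiers $T\circ g\circ\varphi$ of \citep{pfrommer2023}, where $\varphi\colon\Rd\to\R^q$ is Lipschitz and $g$ is convex on $\R^q$. Apply Theorem~\ref{thm: uat} to $T\circ g$ and the image of $\mu$ under $\varphi$. Then $\fhat_n\circ\varphi$ differs from $T\circ g\circ\varphi$ on a set whose $\mu$-measure tends to zero.
\end{remark}

\inlinesubsection{Classification versus regression} The logits \eqref{eq: network} need not converge to the logit of $f$, or converge at all. Giving up the logit is necessary at this depth, as the next result shows. It rests on the inequality of \citet{popoviciu1965} and plays no role in our other proofs.

\begin{proposition}
\label{prop: regression}
Let $g(x)=\max\{0,x_1,x_2\}$ on $\R^2$. Every logit $\ghat$ as in Definition~\ref{def: classes} with $L=2$ satisfies $\sup_{x\in[-2,2]^2}|\ghat(x)-g(x)|\ge1/6$.
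\end{proposition}

Thus any proof of Theorem~\ref{thm: original} that uniformly approximates the given logit by input-convex networks, however streamlined, has to construct networks with more than one hidden layer.

\subsection{Fitting Convexly Separable Data}
\label{sec: data}

Following \citep{pfrommer2023}, we call a pair $(X_1,X_2)$ of subsets of $\Rd$ \emph{convexly separable} if some nonempty closed convex set contains $X_2$ and is disjoint from $X_1$. Placing the neurons at the points of $X_1$ gives the following form of \citep[Theorem 3.7]{pfrommer2023}, with no limiting argument.

\begin{theorem}
\label{thm: finite}
If $(X_1,X_2)$ is convexly separable and $X_1$ is finite, then a nearest-point network with $|X_1|$ neurons assigns all of $X_1$ to class $1$ and all of $X_2$ to class $2$.
\end{theorem}

When $X_2$ is finite and nonempty, one may take $K=\conv(X_2)$. Each neuron is then obtained from one convex quadratic program, namely the reconstruction problem that \citet{pfrommer2023} solve to test the separability of CIFAR-10 cats and dogs.

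\inlinesubsection{Random data} Finally, we recover \citep[Theorem 3.10]{pfrommer2023}, whose almost sure conclusion was stated for $d\ge M+N$.

\begin{theorem}
\label{thm: random}
Let $X_1$ and $X_2$ consist of $M\ge1$ and $N\ge1$ points, all independent and uniform on $[-1,1]^d$. Then $(X_1,X_2)$ is convexly separable, and is therefore fit exactly by a shallow network in $\FIdhat$, with probability at least
\begin{equation*}
1-\left(1-\frac{M!\,N!}{(M+N)!}\right)^d.
\end{equation*}
If $d\ge N$, the probability is $1$.
\end{theorem}

Our proof of the displayed bound condenses the original one, while the almost sure statement comes from a dimension count. For related high-probability results with exponentially many points, see \citet{gorban2017}.

\section{Conclusion}
\label{sec: conclusions}

Universal approximation for input-convex classifiers follows from summing nearest-point neurons over a dense sequence of inputs. The argument is independent of convex regression, needs one hidden layer, and fits finite convexly separable datasets by the same formula. Like the original theorem, it controls predictions and says nothing about the size of the certified radii. A natural next question is how much depth is needed for those radii to approach the true distance to the decision boundary.

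\appendix

\section*{\centering Supplementary Material}

\section{Proofs}
\label{app: proofs}

\subsection{Universal Approximation}
\label{app: main}

The only fact we quote from convex analysis is that a convex function $\Rd\to\R$ is continuous \citep[Corollary 10.1.1]{rockafellar1970}. We start with the two properties of a single neuron.

\begin{lemma}
\label{lem: neuron}
In the setting of Definition~\ref{def: neuron}, $h_z(x)=0$ if $x\in K$, and $h_z(x)>0$ if $\|z-x\|<\dist(x,K)$.
\end{lemma}

\begin{proof}
Write $p=p_z$. If $x\in K$ and $0<t\le1$, then $p+t(x-p)$ lies in $K$, so it is no closer to $z$ than $p$ is:
\begin{equation*}
0\le\|z-p-t(x-p)\|^2-\|z-p\|^2=t^2\|x-p\|^2-2t\,(z-p)^\top(x-p).
\end{equation*}
Dividing by $t$ and letting $t\to0$ gives $(z-p)^\top(x-p)\le0$. If instead $\|z-x\|<\dist(x,K)$, then $\|z-x\|<\|x-p\|$, and so
\begin{equation*}
2(z-p)^\top(x-p)=\|z-p\|^2+\|x-p\|^2-\|z-x\|^2>0. \qedhere
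\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm: uat} and~\ref{thm: original}]
Write $f=T\circ g$ with $g$ convex. The set $K=\{x : g(x)\le0\}$ is convex, and it is closed because $g$ is continuous. If $K$ is empty, the constant logit $1$ reproduces $f$. Otherwise, enumerate $\mathbb{Q}^d=\{z_1,z_2,\ldots\}$ and let $\fhat_n=T\circ(h_{z_1}+\cdots+h_{z_n})$. The neurons are nonnegative and, by Lemma~\ref{lem: neuron}, vanish on $K$. Hence $\fhat_n$ differs from $f$ exactly on the Borel set
\begin{equation*}
E_n=\{x\notin K : h_{z_1}(x)=\cdots=h_{z_n}(x)=0\},
\end{equation*}
and $E_1\supseteq E_2\supseteq\cdots$. If $x\notin K$, then $\dist(x,K)>0$, so $\|z_i-x\|<\dist(x,K)$ for some $i$, and Lemma~\ref{lem: neuron} gives $x\notin E_i$. Thus $\bigcap_n E_n=\emptyset$, and continuity from above gives $\mu(E_n)\to0$ for every finite Borel measure $\mu$. For Theorem~\ref{thm: original}, take $\mu(E)=m(E\cap X)$ and $n$ large.
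\end{proof}

\subsection{Finite and Random Data}

\begin{proof}[Proof of Theorem~\ref{thm: finite}]
Let $K$ be a nonempty closed convex set that contains $X_2$ and is disjoint from $X_1$, and use the logit $\sum_{z\in X_1}h_z$. By Lemma~\ref{lem: neuron}, it vanishes on $K$, and at each $x\in X_1$ it is at least $h_x(x)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: random}]
In any fixed coordinate, the $M+N$ sample values are almost surely distinct, and by symmetry each $M$-element subset of the samples is equally likely to hold the $M$ smallest values. That subset is $X_1$ with probability $M!\,N!/(M+N)!$, and in that case a closed half-space contains $X_2$ and misses $X_1$. The $d$ coordinates are independent, which gives the bound.

If $d\ge N$, the closed convex set $\conv(X_2)$ lies in an affine subspace of dimension at most $N-1<d$, so it has measure zero. The points of $X_1$ are independent of $X_2$ and have a density, so they avoid this set almost surely. In both cases, Theorem~\ref{thm: finite} supplies the network.
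\end{proof}

\subsection{Classification versus Regression}

\begin{proof}[Proof of Proposition~\ref{prop: regression}]
Let $u=(-2,0)$, $v=(0,-2)$, and $w=(2,2)$. For $\psi\colon\R^2\to\R$, define the linear functional
\begin{equation*}
D(\psi)=\psi(u)+\psi(v)+\psi(w)+3\psi\big(\tfrac{u+v+w}{3}\big)
-2\psi\big(\tfrac{u+v}{2}\big)-2\psi\big(\tfrac{u+w}{2}\big)-2\psi\big(\tfrac{v+w}{2}\big).
\end{equation*}
If $\ell$ is affine with values $a,b,c$ at $u,v,w$, then $D(\ell)=0$ and
\begin{equation*}
D(\ell^+)=\big[a^++b^++c^++(a+b+c)^+\big]-\big[(a+b)^++(a+c)^++(b+c)^+\big].
\end{equation*}
According to how many of the three pair sums are positive, the second bracket equals, up to relabeling, $0$, $a+b$, $a+(a+b+c)$, or $a+b+c+(a+b+c)$. Each of these is at most the first bracket, so $D(\ell^+)\ge0$.

A logit $\ghat$ with $L=2$ is an affine function plus a nonnegative combination of functions $\ell^+$, and hence $D(\ghat)\ge0$. On the other hand, $D(g)=2-4=-2$. The seven evaluation points lie in $[-2,2]^2$, and the absolute values of their coefficients sum to $12$. Therefore
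\begin{equation*}
2\le D(\ghat-g)\le12\sup_{x\in[-2,2]^2}|\ghat(x)-g(x)|. \qedhere
\end{equation*}
\end{proof}

\end{document}
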